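# Coarse languages and the cost of dynamic inconsistency in communication games under ambiguous noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two agents with identical preferences talk through a channel that, with probability at most $p$, replaces the message by a draw from an imprecisely known distribution. The receiver has maxmin preferences and updates prior by prior. We determine the loss of the best interim equilibrium up to a constant factor, simultaneously for all vocabularies and all such channels. The result holds for convex losses with a doubling property and for positive prior densities that are Lipschitz on some ball. Under quadratic loss, a completely unknown error distribution and a large vocabulary, the loss in dimension $L$ is of order $p^{2/(L+2)}$, against $p$ under commitment. For this case we also find the exact small-noise constant for smooth priors on an interval, and a formula for the uniform prior on a ball that becomes exact as $L\to\infty$. We introduce efficient interim equilibria and prove that they exist when the vocabulary is large and the noise is small.

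## 1 Introduction

People who share their goals and have plenty of words should be able to communicate precisely, even if a message is garbled now and then. This is true if they know how errors arise. It is also true if they do not, provided that the listener can commit to a response in advance. We show that it fails when both knowledge and commitment are missing. A small chance of an error of unknown form then makes every equilibrium language coarse, and additional words do not help.

We work in the model of Bauch (2023), which adds an ambiguous version of the channel of Blume et al. (2007) to the Voronoi languages of Jäger et al. (2011). Bauch fixes the sender's strategy and shows, under quadratic loss, that the receiver reacts to any *regular* word no more than was planned ex ante. That article obtains a non-babbling interim equilibrium only in a two-word example. It asks for a notion of efficient interim equilibria and for a proof of their existence, and it leaves open what the inconsistency costs once the sender responds to it.

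Our main result, Theorem 1, determines this cost. Let there be $N$ words and let $\overline p$ be the largest error probability. For each word, take the highest probability that an error produces it, and let $S_k$ be the sum of the $k$ smallest of these numbers. Under mild conditions on the prior and the loss function $\ell$, the loss of the best interim equilibrium is of order

$$\overline p+\min_{1\le k\le N}\big[\ell(k^{-1/L})+\overline p\,S_k\big],$$

with constants that do not depend on the channel. Under commitment the order is $\overline p+\ell(N^{-1/L})$. Ex ante, the agents guard against one error distribution, which has total mass one. At the interim stage, each word is met by a receiver who fears that errors favor this very word, and these fears add up.

With quadratic loss, an unknown error distribution and many words, the two orders are $\overline p^{\,2/(L+2)}$ and $\overline p$. Their ratio is unbounded as the noise vanishes. Theorem 2 gives the limiting shape of efficient languages in this case, and the exact constant of the best equilibrium for smooth one-dimensional priors. Theorem 3 treats the uniform prior on a ball in all dimensions at once. For i.i.d. coordinates and fixed noise, the share of the variance that interim communication can remove tends to zero as the dimension grows.

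The proofs rest on two observations. First, precise equilibria are stationary points of a potential in which every word has a price. Minimizing the potential yields good equilibria. Second, an integration by parts in the style of virial identities shows that *every* stationary point is at least as imprecise, up to a constant, as its words in a fixed region are expensive. This rules out better equilibria.

Coarse communication is usually traced to a conflict of interest (Crawford and Sobel, 1982; see Dilmé, 2022, for small conflicts). Under common interest it is attributed to limited or costly language (Crémer et al., 2007; Jäger et al., 2011; Dilmé, 2018) or to signals that become confusable as their number grows (Nowak et al., 1999). None of these is present here. Our sender wishes to exaggerate, as in Alonso et al. (2008), and our receiver leans toward the prior, as in Lee et al. (2023). In those models the distortion is a parameter, whereas here it grows with the fineness of the language. Blume et al. (2007) study shrinkage caused by known noise.

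Ambiguity in cheap talk is examined by Kellner and Le Quement (2018) and Colo (2024). The gap between ex-ante and interim choices under ambiguity is central to Beauchêne et al. (2019) and Cheng (2020) in persuasion, and to Lim and Park (2026) in statistics. The asymptotics of the *minimizers* of our potential follow a standard pattern from quantization theory (Zador, 1982; Graf and Luschgy, 2000; Bouchitté et al., 2011; Bourne and Cristoferi, 2021). We are not aware of earlier bounds of our kind for all equilibria.

Section 2 sets up the game. Section 3 describes best replies and constructs efficient interim equilibria. Section 4 contains the main results and an example, and Section 5 concludes. All proofs are in the Appendix.

## 2 Model

The state space $T\subset\mathbb R^L$ is compact and convex with non-empty interior. The prior $\mu_0$ has a density $f_0>0$ on $T$. If the receiver takes the action $s\in T$ in state $t$, both agents lose $\ell(\|t-s\|)$. The norm is strictly convex, and $\ell$ is strictly increasing and strictly convex with $\ell(0)=0$. We call these data the *environment*. The prior loss

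$$\Lambda(s):=\mathbb E_{\mu_0}[\ell(\|t-s\|)]$$

has a unique minimizer in $T$, the *pooling action* $\alpha_{\rm pool}$, with value $\Lambda_0>0$. *Quadratic loss* means $|t-s|^2$ for the Euclidean norm. In that case we place the origin at the prior mean, so that $\alpha_{\rm pool}=0$ and $\Lambda(s)=\Lambda_0+|s|^2$.

The sender observes $t$ and picks a word $v$ from a set $W$ of $N\ge2$ words. The receiver hears $w$ with probability

$$(1-p)\,\mathbf 1_v(w)+p\,G(w).$$

The agents know only that $p\in\mathcal P=[\underline p,\overline p]\subset(0,1)$ and that $G$ lies in a non-empty compact set $\mathcal G\subseteq\Delta(W)$. We call $(W,\mathcal P,\mathcal G)$ an *ambiguous channel*. It is *fully ambiguous* if $\mathcal G=\Delta(W)$. Put

$$\overline G(w):=\max_{G\in\mathcal G}G(w),\qquad r:=\frac{\overline p}{1-\overline p},\qquad r_w:=r\,\overline G(w).$$

A profile consists of a measurable communication device $\pi:T\to W$ and an interpretation $\alpha:W\to T$. The cell of $w$ is $C(w):=\pi^{-1}(w)$, and $w$ is *used* if $m_w:=\mu_0(C(w))>0$. The *distortion*

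$$D(\pi,\alpha):=\mathbb E_{\mu_0}\big[\ell(\|t-\alpha(\pi(t))\|)\big]$$

is the expected loss when no error occurs. With maxmin preferences (Gilboa and Schmeidler, 1989), the common ex-ante loss is

$$U_{\rm ex}(\pi,\alpha):=\max_{(p,G)\in\mathcal P\times\mathcal G}\ (1-p)D+p\sum_wG(w)\Lambda(\alpha(w)).$$

In particular,

$$(1-\overline p)D+\overline p\,\Lambda_0\ \le\ U_{\rm ex}\ \le\ D+\overline p\max_T\Lambda. \tag{1}$$

## 3 Equilibrium Analysis

### 3.1 Best Replies

The sender's word matters only if no error occurs. A device is therefore an interim best reply exactly if

$$\|t-\alpha(\pi(t))\|=d(t):=\min_w\|t-\alpha(w)\|\qquad\text{for all }t\in T. \tag{2}$$

After a used word $w$, the posterior under $(p,G)$ is a mixture of $\mu_0(\cdot\mid C(w))$ and $\mu_0$. The weight on the prior is $\kappa=pG(w)/((1-p)m_w+pG(w))$. Its largest value is $\overline\kappa_w=r_w/(m_w+r_w)$, and we denote its smallest by $\underline\kappa_w$. Write $\Lambda_w(s):=\mathbb E_{\mu_0}[\ell(\|t-s\|)\mid C(w)]$. A receiver who updates prior by prior has the interim loss

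$$U_w(s):=\max_{\kappa\in\{\underline\kappa_w,\overline\kappa_w\}}(1-\kappa)\Lambda_w(s)+\kappa\Lambda(s).$$

As in Bauch (2023), the prior is kept after an unused word, so that $U_w:=\Lambda$.

**Definition 1.** A profile is an *interim equilibrium* if (2) holds and $\alpha(w)$ minimizes $U_w$ on $T$ for every $w$. We write $\mathcal L_{\rm int}$ for the infimum of $U_{\rm ex}$ over interim equilibria, and $\mathcal L_{\rm ex}$ for its minimum over all profiles.

Thus $\mathcal L_{\rm ex}$ is the loss under commitment, which is the loss of an efficient ex-ante equilibrium. A constant device together with $\alpha\equiv\alpha_{\rm pool}$ is a babbling equilibrium, so $\mathcal L_{\rm ex}\le\mathcal L_{\rm int}\le\Lambda_0$.

Call a used word *strictly regular* if $\Lambda_w(\alpha(w))<\Lambda(\alpha(w))$. For such a word the worst case is $\overline\kappa_w$, as for Bauch's regular words. The loss under $\overline\kappa_w$ is $H_w/(m_w+r_w)$, where

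$$H_w(s):=\int_{C(w)}\ell(\|t-s\|)\,d\mu_0+r_w\Lambda(s).$$

**Lemma 1.** *Let $w$ be used.*

*(a) If $\alpha(w)$ minimizes $H_w$ and $\Lambda_w(\alpha(w))\le\Lambda(\alpha(w))$, then $\alpha(w)$ minimizes $U_w$. If $\alpha(w)$ minimizes $U_w$ and $w$ is strictly regular, then $\alpha(w)$ minimizes $H_w$.*

*(b) Under quadratic loss, if $\alpha(w)$ minimizes $U_w$, then*

$$\int_{C(w)}(t-\alpha(w))\,d\mu_0=\tilde r_w\,\alpha(w) \tag{3}$$

*for some $\tilde r_w\ge0$. If $w$ is strictly regular, one can take $\tilde r_w=r_w$.*

In a precise language, regularity is automatic.

**Lemma 2.** *For every $\delta>0$ there is $\omega(\delta)>0$ such that (2) and $D<\omega(\delta)$ imply $d<\delta$ on $T$. There is also $\delta_0\in(0,\Lambda_0)$ such that (2) and $D<\delta_0$ make every used word strictly regular. Both $\omega$ and $\delta_0$ depend only on the environment.*

### 3.2 Existence of Efficient Interim Equilibria

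A receiver who hears $w$ gains $\Lambda_0-U_w(\alpha(w))$ relative to silence. We add up these gains, weighting each word by its frequency under the channel that makes it least trustworthy.

**Definition 2.** A profile is *interim efficient* if it maximizes, among all profiles,

$$I(\pi,\alpha):=\sum_w\big((1-\overline p)m_w+\overline p\,\overline G(w)\big)\big(\Lambda_0-U_w(\alpha(w))\big).$$

An *efficient interim equilibrium* is an interim equilibrium that is interim efficient.

For a known channel, $I=\Lambda_0-U_{\rm ex}$, so this is the usual notion of efficiency. In general it is tied to the potential

$$\Phi(\pi,\alpha):=D(\pi,\alpha)+\sum_wr_w\big(\Lambda(\alpha(w))-\Lambda_0\big).$$

Here each word that moves the receiver away from the pooling action has a price, however rarely it is sent. Let $\Phi^*$ be the minimum of $\Phi$.

**Proposition 1.** *In each of the following cases, a non-babbling efficient interim equilibrium exists, and every interim efficient profile minimizes $\Phi$.*

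*(a) $\Phi^*<\delta_0$. This holds for every $\mathcal G$ if $N\ge N_0$ and $\overline p\le p_0$, where $N_0$ and $p_0>0$ depend only on the environment.*

*(b) The loss is quadratic, the prior is uniform on a Euclidean ball, and the ambiguous channel is arbitrary.*

## 4 The Cost of Dynamic Inconsistency

### 4.1 Every interim equilibrium is coarse

The main theorem needs two assumptions.

- **(A1)** There is $K$ such that $\ell(2x)\le K\ell(x)$ for $x\in[0,1]$.
- **(A2)** The density $f_0$ is Lipschitz on some open ball contained in $T$.

All losses $\ell(x)=x^q$ with $q>1$ satisfy (A1). Let $S_k$ be the sum of the $k$ smallest numbers among $(\overline G(w))_{w\in W}$, and put

$$\Psi:=\min_{1\le k\le N}\big[\ell(k^{-1/L})+\overline p\,S_k\big].$$

We write $A\lesssim B$ if $A\le CB$ for a constant $C$ that depends only on the environment. We write $A\asymp B$ if $A\lesssim B\lesssim A$.

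**Theorem 1.** *Assume (A1) and (A2). For every ambiguous channel,*

$$\mathcal L_{\rm ex}\asymp\overline p+\ell(N^{-1/L})\qquad\text{and}\qquad\mathcal L_{\rm int}\asymp\overline p+\Psi.$$

*Moreover, every interim equilibrium has distortion $D\gtrsim\Psi$.*

By the last statement, the additional loss is incurred even when the message arrives intact.

The theorem identifies which kinds of ambiguity are harmful. Taking $k=N$ gives $\mathcal L_{\rm int}\lesssim S_N\,\mathcal L_{\rm ex}$. Since $S_N\le\#\mathcal G$, doubt among a fixed number of error distributions costs at most a constant factor. The same is true of doubt about $p$ alone.

In contrast, let the loss be quadratic and let $\overline G(w)=g$ for all words. Then $S_k=gk$, and optimizing over $k$ gives

$$\mathcal L_{\rm int}\asymp\mathcal L_{\rm ex}+(\overline p\,g)^{2/(L+2)}. \tag{4}$$

If a fixed share $\varepsilon$ of the errors follows an unknown distribution and the rest is uniform, then $g\ge\varepsilon$. The second term then survives any enlargement of the vocabulary.

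A heuristic explains the exponent. Under full ambiguity, a cell of diameter $h$ has mass about $h^L$. By (3), its action falls short of its center by about $\overline p/h^L$. To the sender this looks like a bias, and a bias $b$ forces cells of size $\sqrt b$ in Crawford and Sobel (1982). Solving $h^2\approx\overline p/h^L$ gives $h^2\approx\overline p^{\,2/(L+2)}$.

### 4.2 Small Noise

Let $q(k)$ be the least value of $\int_{[0,1]^L}\operatorname{dist}(t,A)^2dt$ over sets $A$ of at most $k$ points. Zador's theorem states that $k^{2/L}q(k)$ converges to a constant $Q_L\in(0,\infty)$ (Graf and Luschgy, 2000, Theorem 6.2). One has $Q_1=1/12$. Define

$$\rho(x):=\left(\frac{2Q_L\,f_0(x)}{L\,|x|^2}\right)^{L/(L+2)}.$$

**Theorem 2.** *Let the loss be quadratic and let $f_0$ be continuous on $T$. Consider fully ambiguous channels with $\overline p\to0$ and $N\overline p^{\,L/(L+2)}\to\infty$.*

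*(a) Along any sequence of efficient interim equilibria, and for every continuous $\varphi$ that vanishes near $0$,*

$$\overline p^{\,-2/(L+2)}\,U_{\rm ex}\to\frac L2\int_T|x|^2\rho(x)\,dx,\qquad\overline p^{\,L/(L+2)}\sum_w\varphi(\alpha(w))\to\int_T\varphi(x)\rho(x)\,dx.$$

*(b) If $L=1$ and $f_0$ is continuously differentiable on $T$, no interim equilibria do asymptotically better:*

$$\overline p^{\,-2/3}\,\mathcal L_{\rm int}\to\frac1{2\sqrt[3]6}\int_T|x|^{4/3}f_0(x)^{1/3}\,dx.$$

Away from the pooling action, an efficient language thus uses only about $\overline p^{\,-L/(L+2)}$ words. It distinguishes finely among states near the prior mean and describes extreme states in broad terms.

### 4.3 Many Dimensions

The constants in Theorem 1 depend on the dimension. For the ball they can be taken to converge to one.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $L\ge2$, let the loss be quadratic, and let the prior be uniform on the unit ball. For every fully ambiguous channel, with $N^*:=\min\{N,\overline p^{\,-L/(L+2)}\}$,*

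$$L^{-C/L}\,(N^*)^{-2/L}\ \le\ \mathcal L_{\rm int}\ \le\ L^{C/L}\,(N^*)^{-2/L}.$$

Babbling has loss $L/(L+2)$ here. By (1), committed agents with enough words get below $1/2$ whenever $\overline p<1/4$. An interim equilibrium can do so only if $\overline p\le L^C2^{-L/2}$.

For fixed noise, the breakdown extends to other priors.

**Proposition 2.** *Let the loss be quadratic and the channel fully ambiguous. If $\sigma^2$ is the largest eigenvalue of the prior covariance matrix, then*

$$\Lambda_0-\mathcal L_{\rm int}\le\mathbb E_{\mu_0}\big[(|t|^2-\Lambda_0)_+\big]+\frac{2\sigma^2}{\overline p}.$$

*In particular, fix $\overline p$ and let the coordinates be i.i.d. with a fixed law. As $L\to\infty$, we have $\mathcal L_{\rm int}/\Lambda_0\to1$ uniformly in $N$, whereas $\inf_N\mathcal L_{\rm ex}/\Lambda_0\le1-(1-\overline p)^2+o(1)$.*

### 4.4 Example

Take the example of Bauch (2023), but allow $N$ words instead of two. The prior is uniform on $[-\frac12,\frac12]$, the loss is quadratic, $\mathcal P=\{p\}$, and the channel is fully ambiguous. Equal cells and (1) give $\mathcal L_{\rm ex}\le\frac1{12N^2}+\frac p3$.

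In the equilibrium constructed for Proposition 1, a cell of length $h_j$ with action $a_j$ has midpoint $a_j+ra_j/h_j$. Indifference at the boundary of two adjacent cells gives

$$h_{j+1}-h_j=2r\left(\frac{a_j}{h_j}+\frac{a_{j+1}}{h_{j+1}}\right).$$

This is the recursion $h_{j+1}-h_j=4b$ of Crawford and Sobel, with a bias that increases as the cells shrink. For $p\to0$ and $Np^{1/3}\to\infty$, Theorem 2 shows that actions near $x\neq0$ have average spacing $(6px^2)^{1/3}$, and that

$$\mathcal L_{\rm int}\sim\frac3{28\sqrt[3]{12}}\,p^{2/3}.$$

## 5 Conclusion & Discussion

Underreaction creates a conflict between agents who have the same loss function, and the conflict grows as their language becomes finer. The precision they can sustain is governed by sums of upper error probabilities.

The results do not hinge on prior-by-prior updating. Suppose that $\mathcal P$ is a singleton and that the receiver keeps only the channels under which the observed word is most likely. Then $U_w=H_w/(m_w+r_w)$ for every used word, and the proofs apply unchanged.

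Three questions remain open. For general priors, Proposition 1 does not cover small vocabularies or large noise. For fixed $L\ge2$, we have the exact constant for efficient interim equilibria, but only the order of $\mathcal L_{\rm int}$. Finally, our potential relies on errors that do not depend on the word sent.

## Appendix A. Quantization with a price per word

Put $\theta:=L/(L+2)$ and $c_L:=\frac{L+2}2(2Q_L/L)^\theta$. For numbers $g,\phi\ge0$ and $v>0$, differentiation gives

$$\inf_{k>0}\big[g\,Q_L\,v^{1+2/L}k^{-2/L}+r\phi\,k\big]=c_L\,v\,g^\theta(r\phi)^{1-\theta}. \tag{5}$$

If $g,\phi>0$, the minimizer is a constant multiple of $r^{-\theta}$. For continuous functions $g,\phi\ge0$ on $T$ and finite non-empty $A\subset T$, let

$$F_r(A):=\int_Tg(t)\operatorname{dist}(t,A)^2dt+r\sum_{a\in A}\phi(a),\qquad J(g,\phi):=c_L\int_Tg^\theta\phi^{1-\theta}dt.$$

The next lemma follows from the usual localization of Zador's theorem (cf. Graf and Luschgy, 2000; Bouchitté et al., 2011).

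**Lemma A1.** *As $r\to0$, $\inf_AF_r(A)\ge(J(g,\phi)-o(1))\,r^{1-\theta}$. For every $\varepsilon>0$ there are sets $A_r$ with $\#A_r=O(r^{-\theta})$ and $F_r(A_r)\le(J(g,\phi)+\varepsilon)\,r^{1-\theta}$ for small $r$.*

*Proof.* Fix $\eta\in(0,1)$. Take finitely many disjoint closed cubes $Z_i\subset T$ and slightly smaller concentric cubes $Z_i'$ of volume $v_i$. Let $g_i,\phi_i$ be the minima of $g,\phi$ on $Z_i$. Choose a finite set $E_i$, independent of $r$, such that each point of $Z_i'$ is closer to $E_i$ than to the complement of $Z_i$. Enlarge it so that $q(k)\ge(1-\eta)Q_Lk^{-2/L}$ for $k\ge\#E_i$.

On $Z_i'$ we have $\operatorname{dist}(t,A)\ge\operatorname{dist}(t,E_i\cup(A\cap Z_i))$. With $k_i:=\#E_i+\#(A\cap Z_i)$, it follows that

$$F_r(A)\ge\sum_i\big[(1-\eta)g_iQ_Lv_i^{1+2/L}k_i^{-2/L}+r\phi_ik_i\big]-O(r),$$

uniformly in $A$. Apply (5), divide by $r^{1-\theta}$ and let $r\to0$. The resulting Riemann sum approaches $J$ as the cubes become fine and exhaust $T$, and $\eta\to0$.

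For the upper bound, take the cubes $Z_i$ of a fine grid that meet $T$. Let $P$ be the Euclidean projection onto $T$. Let $g_i,\phi_i$ exceed the maxima of $g,\phi$ on $P(Z_i)$ by $\eta$. In $Z_i$, place an optimal set of $k_i$ points, where $k_i$ is the minimizer in (5) rounded up. Then apply $P$, which does not increase distances to points of $T$. The resulting set has $O(r^{-\theta})$ points and satisfies

$$F_r(A_r)\le(1+o(1))\,r^{1-\theta}c_L\sum_i\operatorname{vol}(Z_i)\,g_i^\theta\phi_i^{1-\theta}.$$

Since $\partial T$ is a null set, a fine grid and a small $\eta$ give the claim. ∎

## Appendix B. Proofs and Calculations

**Proof of Lemma 1.** (a) We have $U_w\ge H_w/(m_w+r_w)$, with equality wherever $\Lambda_w\le\Lambda$. This gives the first claim. For a strictly regular word, equality holds near $\alpha(w)$. So $\alpha(w)$ is a local, and hence global, minimizer of the convex function $H_w$.

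(b) Let $b$ be the mean of $C(w)$. Then $U_w$ is the maximum of two functions $|s-(1-\kappa)b|^2+\text{const}$, with $\kappa\in\{\underline\kappa_w,\overline\kappa_w\}$. If $s$ is off the segment between the two centers, projecting onto the segment lowers both (cf. Bauch, 2023, Proposition 3). Hence $\alpha(w)=\lambda b$ with $\lambda\in(0,1]$, which is (3) with $\tilde r_w=m_w(1/\lambda-1)$. The minimizer of $H_w$ is $m_wb/(m_w+r_w)$, so the last claim follows from (a). ∎

**Proof of Lemma 2.** Put

$$\omega(\delta):=\ell(\delta/2)\,\inf_{x\in T}\mu_0\{t:\|t-x\|\le\delta/2\}.$$

Each of these balls contains a ball of radius $\delta/4$ around a point of a fixed finite $\delta/4$-net of $T$. Hence $\omega(\delta)>0$. If $d(x)\ge\delta$, then $d\ge\delta/2$ on the ball around $x$, so $D\ge\omega(\delta)$.

Let $\delta_0:=\omega(\ell^{-1}(\Lambda_0))<\Lambda_0$. If $D<\delta_0$, then $\ell(d(t))<\Lambda_0$ for all $t$. Thus $\Lambda_w(\alpha(w))<\Lambda_0\le\Lambda(\alpha(w))$ for every used word. ∎

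For the ball, the following lemma takes the place of Lemma 2.

**Lemma B1.** *Let the loss be quadratic and the prior uniform on the unit ball. Let $C\subseteq T$ be convex with positive volume and mean $b$. If $a=\lambda b\in C$ with $\lambda\in(0,1]$, then $\mathbb E[|t-a|^2\mid C]\le\Lambda(a)$. The inequality is strict if $a\ne0$.*

*Proof.* Since $C$ is convex and contains $a$, the field $(1-|t|^2)(t-a)$ has non-negative outward flux through $\partial C$. Its divergence is $L-(L+2)|t|^2+2a\cdot t$, and $\Lambda_0=L/(L+2)$. So $\mathbb E[|t|^2\mid C]\le\Lambda_0+\frac{2}{L+2}a\cdot b$. Therefore

$$\mathbb E[|t-a|^2\mid C]-\Lambda(a)=\mathbb E[|t|^2\mid C]-2a\cdot b-\Lambda_0\le-\frac{2(L+1)}{L+2}\cdot\frac{|a|^2}{\lambda}.\qquad∎$$

**Proof of Proposition 1.** For every profile and every word, $(m_w+r_w)U_w\ge H_w$. Summing over the words gives

$$I\le(1-\overline p)(\Lambda_0-\Phi), \tag{6}$$

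with equality if $\Lambda_w(\alpha(w))\le\Lambda(\alpha(w))$ for all used words.

The function $\alpha\mapsto\min_\pi\Phi(\pi,\alpha)$ is continuous on the compact set $T^W$. Let $\alpha$ minimize it. Let $\pi$ satisfy (2), breaking ties by a fixed order of the words. Then each $\alpha(w)$ minimizes $H_w$.

An unused word $w$ repeats the action of an earlier word. If $r_w=0$, moving $\alpha(w)$ to a point that is not yet an action would lower the distortion at no cost. Hence $r_w>0$ and $\alpha(w)=\alpha_{\rm pool}$, which is a best reply.

Used words satisfy $\Lambda_w(\alpha(w))\le\Lambda(\alpha(w))$. In case (a), this follows from $D\le\Phi^*$ and Lemma 2. In case (b), after rescaling, it follows from Lemma B1 applied to the Voronoi cell of $\alpha(w)$. By Lemma 1, $(\pi,\alpha)$ is an interim equilibrium.

This equilibrium minimizes $\Phi$ and attains equality in (6). So it maximizes $I$, and by (6) every other maximizer of $I$ minimizes $\Phi$. It is non-babbling because $D\le\Phi^*<\Lambda_0$. In case (b), the last inequality follows by giving one word a small action $s\neq0$ and all others the action $0$. The distortion then falls at order $|s|$, while the price is $O(|s|^2)$.

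Finally, $T$ can be covered by $k$ balls of radius $C_1k^{-1/L}$ with centers in $T$, where $C_1$ depends only on the environment. Assign the centers to the $k$ words with the smallest $\overline G(w)$, and $\alpha_{\rm pool}$ to the rest. This gives

$$\Phi^*\le\ell(C_1k^{-1/L})+rS_k\max_T\Lambda\qquad(1\le k\le N). \tag{7}$$

Since $S_k\le k$, the right side is below $\delta_0$ if $k=N_0$ is large and $\overline p$ is then small. ∎

All three theorems use the following identity. Write $c(x):=\ell(\|x\|)$, $a(t):=\alpha(\pi(t))$ and $e(t):=\ell(d(t))$.

**Lemma B2.** *Assume (2). Let $X:T\to\mathbb R^L$ vanish on $\partial T$, and let $X$ and $f_0X$ be Lipschitz. Then*

$$\sum_wX(\alpha(w))\cdot\!\int_{C(w)}\!\nabla c(t-\alpha(w))\,d\mu_0=-\!\int_Te\operatorname{div}(f_0X)\,dt+\!\int_T\big(X(a(t))-X(t)\big)\cdot\nabla c(t-a(t))\,d\mu_0. \tag{8}$$

*Proof.* The functions $c(\cdot-\alpha(w))$ and their minimum $e$ are Lipschitz on $T$. So all of them are differentiable at almost every interior point $t$. At such a point, with $w=\pi(t)$, the non-negative function $c(\cdot-\alpha(w))-e$ vanishes. Hence $\nabla e(t)=\nabla c(t-a(t))$.

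The left side of (8) equals $\int X(a(t))\cdot\nabla e(t)\,d\mu_0$. Add and subtract $X(t)$, and integrate $\int f_0X\cdot\nabla e\,dt$ by parts. ∎

**Proof of Theorem 1.** By (A1), multiplying the argument of $\ell$ by a constant changes its value by at most a constant factor on bounded intervals. We use this throughout.

Choose concentric closed balls $B_1\subset B_2\subset B_3$ of radii $R,2R,3R$ inside the ball of (A2), with $\alpha_{\rm pool}\notin B_3$. On $B_3$, both $f_0$ and $\Lambda-\Lambda_0$ lie between positive constants.

*Step 1: few actions force a large distortion.* Suppose that the states in $B_1$ induce at most $k$ actions. The part of $B_1$ within distance $\eta$ of these actions has mass $\lesssim k\eta^L$. If $\eta$ is a small constant multiple of $k^{-1/L}$, this mass is at most $\mu_0(B_1)/2$. Hence

$$D\gtrsim\ell(k^{-1/L}). \tag{9}$$

*Step 2: in equilibrium, many actions also force a large distortion.* Consider an interim equilibrium with $D<\min\{\delta_0,\omega(R)\}$. Let $k$ be the number of words whose action lies in $B_2$. By Lemma 2, every state in $B_1$ induces such an action. So $k\ge1$ and (9) holds.

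A word with $\alpha(w)\in B_3$ is used, because its action is not the pooling action. By Lemmas 1 and 2, $\alpha(w)$ is an interior minimizer of $H_w$. Since $c$ is locally Lipschitz and $\mu_0$ has a density, we may differentiate under the integral and obtain

$$\int_{C(w)}\nabla c(t-\alpha(w))\,d\mu_0=r_w\nabla\Lambda(\alpha(w)).$$

Fix a Lipschitz function $\chi$ with $\mathbf 1_{B_2}\le\chi\le\mathbf 1_{B_3}$, and apply Lemma B2 to $X(x):=\chi(x)(x-\alpha_{\rm pool})$. Convexity gives $(x-\alpha_{\rm pool})\cdot\nabla\Lambda(x)\ge\Lambda(x)-\Lambda_0$. The left side of (8) is therefore at least

$$\sum_{w:\,\alpha(w)\in B_2}r_w\big(\Lambda(\alpha(w))-\Lambda_0\big)\gtrsim\overline p\,S_k.$$

The first term on the right of (8) is $\lesssim D$, because $\operatorname{div}(f_0X)$ is bounded and vanishes outside $B_3$. For the second term, let $M$ be a Lipschitz constant of $X$. Put $x=t-a(t)$ and $y=(X(a(t))-X(t))/M$. Then $\|y\|\le\|x\|$, and convexity gives

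$$y\cdot\nabla c(x)\le c(x+y)-c(x)\le\ell(2\|x\|)\lesssim e(t).$$

So the second term is $\lesssim D$ as well. We conclude that $D\gtrsim\overline p\,S_k$. Together with (9), this gives $D\gtrsim\Psi$.

*Step 3: lower bounds.* Since $\Psi\le\ell(1)+1$, the bound $D\gtrsim\Psi$ also holds for equilibria with $D\ge\min\{\delta_0,\omega(R)\}$. By (1) and the boundedness of $\Psi$,

$$\mathcal L_{\rm int}\gtrsim(1-\overline p)\Psi+\overline p\gtrsim\Psi+\overline p.$$

In the same way, (9) with $k=N$ gives $\mathcal L_{\rm ex}\gtrsim\ell(N^{-1/L})+\overline p$.

*Step 4: upper bounds.* Covering $T$ with $N$ balls and using (1) gives the bound on $\mathcal L_{\rm ex}$. If $\overline p\le1/2$, then (7) gives $\Phi^*\lesssim\Psi$. If in addition $\Phi^*<\delta_0$, the equilibrium of Proposition 1 has $U_{\rm ex}\le\Phi^*+\overline p\max_T\Lambda\lesssim\Psi+\overline p$. In all other cases $\Psi+\overline p\gtrsim1$, and babbling suffices. ∎

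**Proof of Theorem 2.** Here $\Phi=D+r\sum_w|\alpha(w)|^2$ and $r\sim\overline p$. By (1), it suffices to prove the statements on losses for $D$ in place of $U_{\rm ex}$. The lower bound of Lemma A1 also applies to sums over words, since repeated actions only add non-negative terms.

(a) Let $J_0:=J(f_0,|x|^2)$. As $Nr^\theta\to\infty$, the sets $A_r$ of Lemma A1 are eventually feasible, with the spare words placed at $0$. Hence $\Phi^*=(J_0+o(1))r^{1-\theta}$. By Proposition 1, efficient interim equilibria eventually exist and attain $\Phi^*$.

For fixed $\tau$ of either sign and small absolute value, Lemma A1 gives

$$\Phi^*+\tau D\ge\big((1+\tau)^\theta J_0-o(1)\big)r^{1-\theta},$$

$$\Phi^*+\tau r\sum_w\varphi(\alpha(w))\ge\big(J(f_0,|x|^2+\tau\varphi)-o(1)\big)r^{1-\theta}.$$

Subtract $\Phi^*$, divide by $\tau r^{1-\theta}$ and let $r\to0$. Then let $\tau\to0$ from both sides. We obtain

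$$r^{\theta-1}D\to\theta J_0=\frac L2\int|x|^2\rho\,dx,\qquad r^\theta\sum_w\varphi(\alpha(w))\to(1-\theta)c_L\int f_0^\theta|x|^{-2\theta}\varphi\,dx=\int\varphi\rho\,dx.$$

(b) Part (a) gives the upper bound. For the lower bound, it suffices to consider interim equilibria with $D=O(r^{2/3})$. By Lemma 2, $\max_Td\to0$. By Lemmas 1 and 2, (3) eventually holds with $\tilde r_w=r$ for all used words, and it holds trivially for unused ones.

Let $X\in C^1(T)$ vanish at the endpoints. Since $X'$ is uniformly continuous, (8) becomes

$$r\sum_w\alpha(w)X(\alpha(w))=-\int_Td^2\Big[\tfrac12(f_0X)'+f_0X'\Big]dt+o(D).$$

Put $g:=f_0+\frac32f_0X'+\frac12f_0'X$ and $\phi(x):=xX(x)$. Then

$$D+o(D)=\int_Tg\,d^2\,dt+r\sum_w\phi(\alpha(w)).$$

If $g,\phi\ge0$, Lemma A1 yields $\liminf r^{-2/3}D\ge J(g,\phi)$. It remains to choose $X$.

For $x\ne0$, let $\beta(x)$ be the endpoint of $T$ with the same sign as $x$, and put

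$$X^*(x):=\frac23\,|x|^{2/3}f_0(x)^{-1/3}\int_x^{\beta(x)}f_0(u)^{1/3}|u|^{-2/3}\,du.$$

This function vanishes at the endpoints, satisfies $xX^*(x)\ge0$, and solves

$$f_0+\tfrac32f_0(X^*)'+\tfrac12f_0'X^*=f_0\,X^*/x.$$

As $x\to0$, we have $X^*\to0$ and $X^*/x\to\infty$, and hence $(X^*)'\to\infty$. For small $\varepsilon$, we can therefore modify $X^*$ on $[-\varepsilon,\varepsilon]$ to a function $X\in C^1(T)$ that is increasing there and vanishes at $0$. On that interval $g\ge f_0-\frac12|f_0'X|>0$. So $g,\phi\ge0$ on $T$.

Keep only the part of $J(g,\phi)$ with $|x|>\varepsilon$ and let $\varepsilon\to0$. This gives

$$\liminf r^{-2/3}D\ge c_1\int_Tf_0^{1/3}|x|^{1/3}|X^*|\,dx=\frac{c_1}3\int_Tf_0(u)^{1/3}|u|^{4/3}\,du,$$

where the equality is Fubini's theorem. Finally, $c_1/3=1/(2\sqrt[3]6)$. ∎

**Proof of Theorem 3.** Write $A\preceq B$ if $A\le L^{C/L}B$ for an absolute constant $C$. Since $L\ge2$, this relation absorbs factors $1+O(1/L)$ and $L$-th roots of polynomials in $L$. In particular, $1\preceq\Lambda_0\le1$.

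*Upper bound.* If $N^*<L$, babbling suffices. Let $N^*\ge L$. Then $\overline p\,N^*\le(N^*)^{-2/L}$, so $\overline p\le1/2$ and $r\le2\overline p$.

By Rogers (1963), there is an absolute constant $c_0$ such that, for every $\eta\le1$, the unit ball is covered by at most $c_0L^{5/2}\eta^{-L}$ balls of radius $\eta$. (Rogers treats $L\ge9$. For smaller $L$, use the volume bound $(3/\eta)^L$.) Take $k:=\lfloor N^*/L\rfloor$ and $\eta:=\min\{1,(c_0L^{5/2}/k)^{1/L}\}$. Then $k$ balls of radius $\eta$ cover $T$, and we may project their centers onto $T$. Hence $\Phi^*\le\eta^2+rk$. Proposition 1(b) and (1) give

$$\mathcal L_{\rm int}\le\eta^2+rk+2\overline p\le\eta^2+\frac4L(N^*)^{-2/L}\preceq(N^*)^{-2/L}.$$

*Lower bound.* Take any interim equilibrium. For each distinct action $a$, let $C_a$ be its Voronoi cell in $T$. Up to a null set, $C_a$ is the union of the cells of the words with action $a$. Summing (3) over the used ones gives

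$$\int_{C_a}(t-a)\,d\mu_0=R_a\,a\qquad\text{with }R_a\ge0.$$

So Lemma B1 applies to $C_a$. If $a\ne0$, it shows that at least one of these words is strictly regular, and hence $R_a\ge r$.

Apply Lemma B2 to $X(x):=(1-|x|^2)x$. On $T$ we have $\operatorname{div}X\ge-2$, and the Jacobian $(1-|x|^2)\mathrm{Id}-2xx^\top$ has eigenvalues at least $-2$. The right side of (8) is therefore at most $2D+4D$, and

$$r\sum_a|a|^2(1-|a|^2)\le3D. \tag{10}$$

Let $\delta:=1/(8L^2)$. Call an action *central* if $|a|\le\delta$, *peripheral* if $1-|a|^2\le\delta$, and *ordinary* otherwise. By (10), the number $k$ of ordinary actions satisfies

$$k\le\min\{N,\ 3D/(r\delta^3)\}.$$

Let $Y$ be the union of the Voronoi cells of the peripheral actions. The mean of $C_a$ has norm at least $|a|$, so Jensen's inequality gives $\int_Y(1-|t|^2)\,d\mu_0\le\delta\mu_0(Y)$. On the other hand, $\mu_0\{1-|t|^2\le y\}\le Ly/2$ for $y\geq0$, and so

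$$\int_Y(1-|t|^2)\,d\mu_0\ge\int_0^\infty\big(\mu_0(Y)-Ly/2\big)_+dy=\frac{\mu_0(Y)^2}L.$$

Thus $\mu_0(Y)\le L\delta=1/(8L)$.

Now put $\eta:=(4L(k+1))^{-1/L}$. The states within distance $\eta$ of an ordinary action have mass at most $k\eta^L\le1/(4L)$. Since $(4L)^{-1/L}>1/3$, those within distance $\eta$ of a central action have mass at most

$$\big((4L)^{-1/L}+\delta\big)^L\le\frac{(1+3\delta)^L}{4L}\le\frac1{2L}.$$

Altogether, $\mu_0\{d\le\eta\}\le1/L$. Hence $D\ge(1-1/L)\eta^2\succeq(k+1)^{-2/L}$.

If $k=0$, then $D\succeq1$. If $k\ge1$, the bound on $k$ gives $D\succeq N^{-2/L}$ and $D\succeq(r/D)^{2/L}$. The latter implies $D\succeq\overline p^{\,2/(L+2)}$. In both cases $D\succeq(N^*)^{-2/L}$. By (1), $U_{\rm ex}\ge\min\{D,\Lambda_0\}$, which completes the proof. ∎

**Proof of Proposition 2.** Take an interim equilibrium and put $z_w:=\int_{C(w)}t\,d\mu_0$. Expanding the square gives $\Lambda_0-D\le\sum_w2\alpha(w)\cdot z_w$. By the Cauchy–Schwarz inequality, $|z_w|^2\le m_w\sigma^2$.

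If $w$ is strictly regular, then $\alpha(w)=z_w/(m_w+r)$, so $2\alpha(w)\cdot z_w\le2m_w\sigma^2/\overline p$. Any other used word has $\Lambda_w(\alpha(w))\ge\Lambda(\alpha(w))$, which is equivalent to

$$2\alpha(w)\cdot z_w\le\int_{C(w)}(|t|^2-\Lambda_0)\,d\mu_0.$$

Summing over the words and using (1) proves the inequality.

For i.i.d. bounded coordinates, $\Lambda_0=L\sigma^2$ and $|t|^2$ has variance $O(L)$. Hence

$$1-\mathcal L_{\rm int}/\Lambda_0\le O(L^{-1/2})+2/(\overline pL).$$

Under commitment, let the actions become dense in $\{s\in T:|s|\le R\}$, where $R:=(1-\overline p)\sqrt{\Lambda_0}$. As $N\to\infty$, the distortion tends to $\mathbb E[(|t|-R)_+^2]$, which is $(\overline p^{\,2}+o(1))\Lambda_0$ as $L\to\infty$. An error leads to an expected loss of at most $\Lambda_0+R^2$. Therefore

$$\inf_N\frac{\mathcal L_{\rm ex}}{\Lambda_0}\le(1-\overline p)\overline p^{\,2}+\overline p\big(1+(1-\overline p)^2\big)+o(1)=1-(1-\overline p)^2+o(1).\qquad∎$$
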